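# A Sharp Quadratic Gain from Density Ratio Borrowing for Error Bounds in Small-Noise Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Hu and Cao (2026) link the unspecified baselines of several functional generalized linear models through a density ratio model. They prove consistency and find by simulation that pooling reduces the relative integrated squared error (RISE). We study how large the benefit can be in a small-noise version of their Gaussian design, with Wiener predictors and density ratio basis $(y,y^2)$. The target sample has size $n$, the pooled sample has size $N\asymp n^\kappa$, and the noise level is $\sigma\asymp n^{-a}$ with $3/8\le a\le 11/4$. We require a bound on the RISE that is valid for all baselines satisfying a fourth-moment condition, and we measure its size at the Gaussian model. No such bound has smaller order than $\min\{1,\,n^{-1}+(N^2\sigma)^{-1}\}$. This order is attained if some auxiliary population holds a fixed share of the data and has less noise and a more dispersed linear predictor than the target. For the target sample alone, the optimal order is the same expression with $n$ in place of $N$. Borrowing therefore gains at most a factor of order $(N/n)^2$, and this factor can be achieved.

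## 1. Introduction

A crop-yield study may have few observations for the year of interest and many for other years. The effect of a temperature curve on yield can change between years, so the samples cannot simply be merged. The other years may still be informative about the shape of the response distribution, and it is natural to ask how much this information is worth.

Hu, Hu and Cao (2026) introduced a model for this situation. We consider it without scalar predictors. In population $k=0,\dots,m$, the response $Y$ given a curve $X=x$ has density

$$
f_k(y\mid x)=\frac{\exp\{\langle x,\beta_k\rangle y\}\,g_k(y)}{\int\exp\{\langle x,\beta_k\rangle z\}\,g_k(z)\,dz}. \tag{1}
$$

The baseline $g_0$ is unspecified. The other baselines follow a density ratio model (DRM; Anderson, 1979), for which we use the basis of their first simulation study:

$$
g_k(y)=g_0(y)\exp(\theta_{k0}+\theta_{k1}y+\theta_{k2}y^2). \tag{2}
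$$

We take population 0 as the target and use their loss, $\mathrm{RISE}(\hat\beta)=\|\hat\beta-\beta_0\|^2/\|\beta_0\|^2$, where $\|\cdot\|$ is the $L^2[0,1]$ norm. Their theorem gives consistency of penalized empirical likelihood, and their simulations show RISE reductions of 15% to 58% from pooling. These simulations use Gaussian regression with slope $\rho_k$ and small error variance $\sigma_k^2$, so that $\beta_k=\rho_k/\sigma_k^2$ is large. This motivates letting the noise decrease with the sample size.

For one population and vector predictors, (1) is the proportional likelihood ratio model of Luo and Tsai (2012); see also Rathouz and Gao (2009). Goldberg and Gorfine (2019) develop its semiparametric theory, and Ning, Zhao and Liu (2017) treat high-dimensional predictors. Dou, Pollard and Zhou (2012) obtain minimax rates for functional predictors when the baseline is known.

For the DRM without predictors, Zhang and Chen (2023) show that a much larger auxiliary sample yields parametric efficiency. Chen (2026) studies when a small sample inherits the precision of a large one. In both works the population distributions are fixed. We know of no earlier result that determines how the link (2) changes the attainable rate for a population-specific regression coefficient.

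### 1.1 Interpretation of the gain

When the noise is small, the direction of $\beta_0$ is easy to estimate and the difficulty lies in its length. The length is inversely proportional to the average conditional variance of $Y$. A rough baseline makes the regression function oscillate on the scale $\sigma$, and these oscillations can be mistaken for noise. Separating the two requires pairs of observations whose linear predictors differ by $O(\sigma)$.

The target sample contains about $n^2\sigma$ such pairs. After pooling, about $nN\sigma$ pairs involve a target observation, which suggests a gain of $N/n$. We show that the relevant count can be $N^2\sigma$. Pairs of auxiliary observations can establish that the auxiliary regression does not oscillate, and (2) transfers this conclusion to the target.

The paper makes three contributions. The first is a lower bound for every procedure that uses the pooled data. The second is an inequality that transfers near-linearity of the regression function between populations, with no smoothness assumption on the baseline. The third is a procedure that attains the lower bound when an auxiliary population holding a fixed share of the data has less noise and a more dispersed linear predictor than the target.

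Several tools come from earlier work. Pairwise conditioning to remove the baseline goes back to Kalbfleisch (1978) and Liang and Qin (2000), and our exponential weight resembles the interaction screening of Vuffray et al. (2016). Shen et al. (2020) use close pairs and bounded clusters for variance estimation in nonparametric regression. Their lower bound uses a specially chosen design, whereas ours must keep the Gaussian design and remain inside (1). For this we use stable random measures (Kingman, 1975) and the coefficient attenuation familiar from positive stable frailties (Hougaard, 1986).

## 2. Estimation

### 2.1 Model class and honest error bounds

The samples are independent, population $k$ supplies $n_k$ independent observations, and $m$ is fixed. Put $n=n_0$ and $N=\sum_k n_k$. Throughout,

$$
N\asymp n^\kappa,\qquad \sigma\asymp n^{-a},\qquad \kappa\ge1,\qquad 3/8\le a\le 11/4. \tag{3}
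$$

The predictor $X$ is a standard Wiener process on $[0,1]$, and

$$
\|h\|_X^2:=E\langle X,h\rangle^2=\int_0^1\Big(\int_t^1h\Big)^2dt\le\|h\|^2 .
$$

For a fixed $K$, let $\mathcal P$ consist of the models (1)–(2) in which every $\beta_k$ can be written as $b_k\rho_k/\sigma^2$, with

$$
K^{-1}\le b_k\le K,\quad \|\rho_k\|+\|\rho_k''\|\le K,\quad \|\rho_k\|_X\ge K^{-1},\quad E_k(Y-\langle X,\rho_k\rangle)^4\le K\sigma^4 .
$$

The integrals in (1) are assumed finite. No smoothness or shape condition is imposed on $g_0$.

The Gaussian reference model $P^\circ$ is

$$
Y=\langle X,\rho_k^\circ\rangle+\sigma s_k^\circ\epsilon,\qquad \epsilon\sim N(0,1),
$$

with $\epsilon$ independent of $X$, fixed $s_k^\circ>0$, and fixed nonzero $\rho_k^\circ$ in the Sobolev space $H^2[0,1]$. Its coefficients are $\beta_k^\circ=\rho_k^\circ/(\sigma s_k^\circ)^2$, and it belongs to $\mathcal P$ for large $K$.

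Error at $P^\circ$ alone cannot measure the value of borrowing, because an estimator could simply assume normality. We therefore ask how much accuracy can be certified without that assumption. Fix $\eta\in(0,1/10]$. A pair of statistics $(\hat\beta,\hat R)$ is *honest* if

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\{\mathrm{RISE}(\hat\beta)\le\hat R\}\ge1-\eta .
$$

We study the size of $\hat R$ under $P^\circ$, as Low (1997) does for the length of confidence intervals. The pair $(0,1)$ is always honest. Procedures may depend on $\sigma$, $K$ and $\eta$.

### 2.2 A variance identity

We suppress the index $k$ in this subsection. Each $\langle X,h\rangle$ is a multiple of $\langle X,\rho\rangle$ plus a Gaussian variable independent of $(\langle X,\rho\rangle,Y)$. As in Brillinger (1983), the best affine predictor of $Y$ is therefore $\mu+(1+\varrho)\langle X,\rho\rangle$. The moment condition gives $|\mu|+|\varrho|=O(\sigma)$.

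Replace $(\rho,b)$ by $((1+\varrho)\rho,\ b/(1+\varrho))$. This leaves $\beta$ unchanged. For small $\sigma$, both $b$ and $\omega:=\|\rho\|_X$ then lie in $[1/(2K),2K]$. Define

$$
y=Y/\sigma,\qquad u=(\mu+\langle X,\rho\rangle)/\sigma,\qquad r=y-u .
$$

The variable $u$ is normal with mean $O(1)$ and standard deviation $\omega/\sigma$. The residual $r$ is centered, has a bounded fourth moment, and is uncorrelated with every $\langle X,h\rangle$. Given $X$, the density of $y$ is proportional to

$$
\exp\{-b(y-u)^2/2\}\,L(y) \tag{4}
$$

for some function $L\ge0$. By (2), $L_0=L_1e^Q$ for a polynomial $Q$ of degree at most two.

Put

$$
A(x)=E(r\mid u=x),\quad v(x)=\operatorname{Var}(r\mid u=x),\quad s^2=Er^2,\quad D=EA(u)^2 .
$$

Thus $D$ measures the nonlinearity of the regression, and $D=0$ under $P^\circ$. Differentiating (4) gives $1+A'=bv$. Stein's identity gives $EA'(u)=\operatorname{Cov}(r,u)/\operatorname{Var}(u)=0$. Hence $Ev(u)=1/b$, and

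$$
1/b_k=s_k^2-D_k. \tag{5}
$$

### 2.3 Spline least squares

Let $\mathcal S_d$ be the space of piecewise linear functions, not necessarily continuous, on $d$ equal intervals. Using the first half of sample $k$, regress $Y$ on an intercept and $\{\langle X,h\rangle:h\in\mathcal S_d\}$, with $d=\lceil(n_k/\sigma^2)^{1/7}\rceil$. Denote the fitted slope by $\hat\rho_k$ and put $\hat\omega_k=\|\hat\rho_k\|_X$.

Repeat the regression on the whole of sample $k$ with $d'=\lfloor n_k/4\rfloor$ intervals. Let $\hat s_k^2$ be its residual sum of squares divided by $\sigma^2(n_k-2d'-1)$.

### 2.4 Estimating the scale from close pairs

Let $B$ be a large constant depending only on $K$. Choose a $C^2$ function $W:\mathbb R\to[0,1]$ that equals one on $[B/2,3B]$ and vanishes outside $[B/4,4B]$. Define

$$
\phi_t(x,z)=W(x)\,z\,1\{|z|\le3B\}\,e^{-txz/2}.
$$

Let $H_k(t)$ be the average of

$$
\sigma^{-1}\phi_t\big(\langle X_i-X_j,\hat\rho_k\rangle/\sigma,\ (Y_i-Y_j)/\sigma\big)
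$$

over ordered pairs $i\ne j$ in the second half of sample $k$. This function is continuous and nonincreasing. Let $\hat b_k$ be its smallest zero in $[1/(4K),4K]$, or one if there is no such zero.

### 2.5 Separate and pooled procedures

Define

$$
\psi(M)=\min\Big\{1,\ \frac1n+\frac1{M^2\sigma}\Big\},
$$

and let $C_*$ be a sufficiently large constant.

The *separate procedure* reports $\hat\beta=\hat b_0\hat\rho_0/\sigma^2$ and $\hat R=C_*\psi(n)$ if $a<2$. Otherwise it reports $(0,1)$.

The *pooled procedure* has a margin $\varepsilon>0$. If $a<2\kappa$, $\hat s_1^2\le\hat s_0^2-2\varepsilon$ and $\hat\omega_0\le\hat\omega_1-2\varepsilon$, it reports

$$
\hat\beta=\frac{\hat\rho_0}{\sigma^2\hat s_0^2},\qquad \hat R=C_*\{\hat D_1^2+\psi(N)\},\qquad\text{where }\hat D_1=\hat s_1^2-1/\hat b_1 .
$$

Otherwise it reports $(0,1)$. Its point estimate is the Gaussian one, and the auxiliary sample supplies a bound on the bias of that estimate.

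## 3. Theoretical Results

Condition (3) is assumed throughout this section.

**Theorem 1 (Lower bound).** *Fix any Gaussian reference model, and let $K$ be sufficiently large. There is $c>0$ such that every honest pair satisfies*

$$
\liminf_{n\to\infty}P^\circ\{\hat R\ge c\,\psi(N)\}\ge1/2 .
$$

*If the pair uses only the target sample, the same holds with $\psi(n)$ in place of $\psi(N)$.*

Taking $\hat R$ nonrandom shows that no estimator has RISE of order $o_p\{\psi(N)\}$ uniformly over $\mathcal P$. The theorem also holds for any richer DRM basis, since enlarging the basis enlarges $\mathcal P$.

**Theorem 2 (Transfer of linearity).** *Fix $\varepsilon>0$. There is $C=C(K,\varepsilon)$ such that, for all small $\sigma$, every model in $\mathcal P$ with*

$$
s_1^2\le s_0^2-\varepsilon,\qquad \omega_0\le\omega_1-\varepsilon \tag{6}
$$

*satisfies $D_0\le C(D_1+\sigma^2)$.*

**Theorem 3 (Attainment).** *For sufficiently large $C_*$, the following hold.*

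*(a) The separate procedure is honest, and $\hat R=O\{\psi(n)\}$.*

*(b) Suppose $n_1\asymp N$. The pooled procedure is honest over the whole of $\mathcal P$. At models satisfying (6) with $3\varepsilon$ in place of $\varepsilon$, it has $\hat R=O_p\{D_1^2+\psi(N)\}$. In particular, if $s_1^\circ<s_0^\circ$, $\|\rho_0^\circ\|_X<\|\rho_1^\circ\|_X$ and $\varepsilon$ is small enough, then $\hat R=O_p\{\psi(N)\}$ under $P^\circ$.*

Under these last conditions, the optimal gain from borrowing has exact order $\psi(n)/\psi(N)$. This ratio never exceeds $(N/n)^2$, and it has that order whenever $2\kappa-1\le a\le2$. One may also run both procedures with error probability $\eta/2$ and report the pair with the smaller bound. The result is honest and is never worse in order than separate fitting.

All proofs are in the Supplementary Material below.

## 4. Implications for the Simulation Design

Scenario I of Hu, Hu and Cao (2026) has $\rho_0^\circ(t)=10(t-0.5)^2$, $\rho_1^\circ(t)=8(t-0.4)^2$, and noise levels in the ratio $1:0.9$. Direct integration gives $\|\rho_0^\circ\|_X^2\approx0.198$ and $\|\rho_1^\circ\|_X^2\approx0.282$. Both ordering conditions of Theorem 3(b) therefore hold. Table 1 gives the optimal rates when this design is scaled as in (3), with $n_1\asymp N$.

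| $\sigma$ | $N$ | Target sample alone | Pooled through the DRM |
|---|---|---|---|
| $n^{-a}$, $3/8\le a\le1$ | $n^\kappa$ | $n^{-1}$ | $n^{-1}$ |
| $n^{-3/2}$ | $3n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-3/2}$ | $n^{9/8}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| $n^{-2}$ | $n^{3/2}$ | $1$ | $n^{-1}$ |
| $n^{-11/4}$ | $n^{3/2}$ | $1$ | $n^{-1/4}$ |

*Table 1. Optimal order of an honest RISE bound at the Gaussian model.*

In the fourth row, no method based on the target sample can certify consistency, while pooling certifies the parametric rate. In the last row, $nN\sigma\log n\to0$. With probability tending to one, no target observation then has its regression mean within $\sigma\log n$ of that of any other observation. Consistency can still be certified, using pairs that lie entirely in the auxiliary sample.

The published simulations have comparable sample sizes. In that regime our results limit the gain to a constant factor, but they do not determine the constant.

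## 5. Conclusion and Discussion

At small noise, the DRM can improve the rate at which a population-specific coefficient is certifiably estimated. The number of close pairs in the pooled sample limits this improvement, and the limit is attained under the conditions of Theorem 3(b).

Several questions remain open. Attainment is proved only for the quadratic basis and under the two ordering conditions. The matching rates concern honest bounds at Gaussian models; we do not determine the worst-case estimation risk over $\mathcal P$ when $N\gg n$. The procedures use $\sigma$ and $K$, and their constants are not tuned for practice. We also make no claim that empirical likelihood attains these rates.

## Supplementary Material

The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the parameter $\delta$ below.

### S.1 Proof of Theorem 1

**Proposition S1.** *Suppose $a>\kappa$ and $K$ is sufficiently large. For every sequence $\delta\in(0,1/2]$, there are a number $t_*\in[1+c\delta,2]$ and a prior on models (1)–(2) with the following properties.*

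1. *Almost surely, $\beta_0=t_*\beta_0^\circ$.*
2. *The prior gives $\mathcal P$ probability at least $9/10$.*
3. *The mixture law of the data is within total variation distance $C\delta N\sqrt\sigma+o(1)$ of its law under $P^\circ$.*

*If only the target sample is observed, the same holds for $a>1$, with $n$ in place of $N$.*

*Proof.* We treat the pooled sample; the other case is identical with $n$ in place of $N$. In this proof, $s_k=s_k^\circ$, $y=Y/\sigma$ and $u=\langle X,\rho_k^\circ\rangle/\sigma$.

*Step 1: The prior.* Choose an integer $J$ such that $N(N\sigma\log N)^J\to0$. Put

$$
c_0=(16J\max_k s_k^2)^{-1},\qquad \alpha=1-\delta .
$$

Let $\{(w_j,t_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $\alpha w^{-1-\alpha}dw\,dt/\Gamma(1-\alpha)$. For $S\ge0$, its Laplace functional is

$$
E\exp\Big\{-\sum_jw_jS(t_j)\Big\}=\exp\Big(-\int S^\alpha\Big). \tag{7}
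$$

Let $b_k>0$ solve

$$
s_k^2=\frac1{b_k+c_0}+\frac{c_0}{\alpha b_k(b_k+c_0)} . \tag{8}
$$

The right side decreases from infinity to zero, so the solution is unique. Equivalently,

$$
b_ks_k^2=1+\frac\delta\alpha\cdot\frac{c_0}{b_k+c_0},
$$

which gives $1+c\delta\le b_ks_k^2\le2$. Define

$$
L(y)=\sum_jw_je^{-c_0(y-t_j)^2/2},\qquad g_k(\sigma y)\propto e^{-b_ky^2/2}L(y),\qquad \beta_k=b_k\rho_k^\circ/\sigma^2 .
$$

The conditional density of $y$ has the form (4). Its normalizer is a constant multiple of $\sum_jw_j\exp\{-\lambda_k(t_j-u)^2/2\}$, where

$$
\lambda_k=b_kc_0/(b_k+c_0)\in[c_0/2,c_0].
$$

By (7), this sum is almost surely finite at every integer $u$. Convexity of Laplace transforms makes it finite for all $u$, and the same argument applies to $L$. We have thus defined a model satisfying (1)–(2). Property 1 holds with $t_*=b_0s_0^2$.

Condition on the predictors, and write $b_i,s_i,\lambda_i$ for the constants of the population containing observation $i$. Let $F_i(t)=\exp\{-\lambda_i(t-u_i)^2/2\}$. Completing the square shows that observation $i$ selects atom $j$ with probability proportional to $w_jF_i(t_j)$. If the selected atom is at $x_i=u_i+z_i$, then

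$$
y_i-u_i\sim N\Big(\frac{c_0z_i}{b_i+c_0},\ \frac1{b_i+c_0}\Big). \tag{9}
$$

We implement the selections by independent exponential clocks with rates $w_jF_i(t_j)$. Let $T_i$ be the first ringing time for observation $i$. Related auxiliary variables are used by James, Lijoi and Prünster (2009).

*Step 2: The selected locations.* Consider $l\le J$ observations, and put $S=\sum_{i\le l}T_iF_i$. For a Poisson process $\Pi$ with intensity $\Lambda$ and a function $f\ge0$, the multivariate Mecke formula (Last and Penrose, 2018, Chapter 4) states that

$$
E\sum_{p_1,\dots,p_l\in\Pi\text{ distinct}}f(p_1,\dots,p_l,\Pi)=\int Ef(p_1,\dots,p_l,\Pi\cup\{p_1,\dots,p_l\})\,d\Lambda^l .
$$

Apply this formula and (7), and integrate over the weights of the selected atoms. On the event that these atoms are distinct, $(T_i,x_i)_{i\le l}$ has subdensity

$$
\exp\Big(-\int S^\alpha\Big)\prod_{i\le l}\alpha F_i(x_i)S(x_i)^{\alpha-1}. \tag{10}
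$$

For $l=1$ this is the full density. It shows that $T_i^\alpha\int F_i^\alpha$ is standard exponential and independent of $z_i\sim N(0,1/(\alpha\lambda_i))$. By (8) and (9), the mixture law of a single $y_i$ is *exactly* $N(u_i,s_i^2)$.

In particular, the prior mean of $E_k(Y-\langle X,\rho_k^\circ\rangle)^4$ is $3s_k^4\sigma^4$. Markov's inequality gives property 2 for large $K$.

For general $l$, use $S^\alpha\le\sum_i(T_iF_i)^\alpha$. The ratio of (10) to the product of the one-observation densities is at least

$$
\prod_i\Big\{\frac{S(x_i)}{T_iF_i(x_i)}\Big\}^{-\delta}\ \ge\ 1-\delta\sum_{i\ne j}\log\Big\{1+\frac{T_jF_j(x_i)}{T_iF_i(x_i)}\Big\}.
$$

We have $\log(1+x)\le32x^{1/32}$. Under the product law, $E(T_j/T_i)^{1/32}\le C$ uniformly in $\alpha\in[1/2,1)$. Writing $u_{ij}=u_i-u_j$, we also have $(z_i+u_{ij})^2\ge u_{ij}^2/2-z_i^2$.

Let $\nu$ be the law of $(z_1,\dots,z_l)$ and $\nu_0$ the product of its marginals. Integrating out the clocks gives

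$$
(\nu_0-\nu)_+\le C\delta\sum_{i\ne j}\exp\{c_0z_i^2/32-c_0u_{ij}^2/256\}\ \nu_0 .
$$

Since $\nu$ and $\nu_0$ have the same marginals, an integrable function of one coordinate has equal integrals under $(\nu-\nu_0)_+$ and $(\nu_0-\nu)_+$. Also $\operatorname{Var}(z_i)\le4/c_0$, so $Ee^{c_0z_i^2/16}\le\sqrt2$. Consequently,

$$
\int\sum_ie^{c_0z_i^2/32}\,d|\nu-\nu_0|\le C\delta\sum_{i\ne j}e^{-c_0u_{ij}^2/256}. \tag{11}
$$

*Step 3: The responses in one cluster.* Write $\varphi_v$ for the $N(0,v)$ density. If $s^2/3\le v\le s^2$, then

$$
\int\frac{\varphi_v(x-\mu)^2}{\varphi_{s^2}(x)}\,dx=\frac{s^2}{\sqrt{v(2s^2-v)}}\exp\Big(\frac{\mu^2}{2s^2-v}\Big)\le\sqrt3\,e^{\mu^2/s^2}.
$$

This applies to (9), whose mean is at most $c_0s_i^2|z_i|$ in absolute value. Let $G=\bigotimes_{i\le l}N(u_i,s_i^2)$. Given $z$, the likelihood ratio of $(y_1,\dots,y_l)$ with respect to $G$ has $L^2(G)$ norm at most

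$$
C\exp\Big(\sum_ic_0^2s_i^2z_i^2/2\Big)\le C\sum_ie^{c_0z_i^2/32},
$$

by the choice of $c_0$. Mixing over $\nu_0$ gives exactly $G$. Let $\bar G$ be the law obtained by mixing over $\nu$. Minkowski's inequality and (11) give

$$
\chi^2(\bar G,G)\le C\delta^2\sum_{i\ne j}e^{-c_0u_{ij}^2/128}. \tag{12}
$$

*Step 4: The whole sample.* Divide the $u_i$ into clusters at gaps larger than $2\log N$. Each $u_i$ has density at most $C\sigma$. The probability that some cluster has more than $J$ members is therefore at most $CN(N\sigma\log N)^J=o(1)$.

Restrict the clocks of each observation to atoms within $\log N$ of its cluster. Different clusters then use disjoint parts of the Poisson process and are independent. The probability that the restriction changes any selection is at most

$$
\sum_iP(|z_i|>\log N)\le2Ne^{-c_0(\log N)^2/8}=o(1).
$$

Apply this coupling once to the whole sample and once to each cluster separately. It shows that the conditional mixture law is within $o(1)$ in total variation of the product of its cluster marginals, uniformly in the predictors.

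Kullback–Leibler divergence adds over clusters and is at most the $\chi^2$ divergence. By (12) and the inequalities of Pinsker and Jensen, the distance in property 3 is at most

$$
o(1)+C\delta\Big(\sum_{i\ne j}Ee^{-c_0u_{ij}^2/128}\Big)^{1/2}\le o(1)+C\delta N\sqrt\sigma .\qquad\square
$$

*Proof of Theorem 1.* Suppose first that $a>\kappa$. Take $\delta=c_1\min\{1,(N^2\sigma)^{-1/2}\}$, with $c_1$ so small that the distance in Proposition S1 is at most $1/10+o(1)$.

Say that $\beta$ is covered if $\|\hat\beta-\beta\|^2\le\hat R\|\beta\|^2$. By honesty and Proposition S1, both $\beta_0^\circ$ and $t_*\beta_0^\circ$ are covered with $P^\circ$-probability at least

$$
1-2\eta-2/10-o(1)\ge3/5-o(1).
$$

On this event the triangle inequality gives $\hat R^{1/2}\ge(t_*-1)/(t_*+1)\ge c\delta$.

For any $a$, we may also compare $P^\circ$ with the Gaussian model whose target error variance is divided by $t_*=1+c_2n^{-1/2}$. This model belongs to $\mathcal P$, and the divergence between the two data laws is $O(c_2^2)$. For small $c_2$, the same argument gives $\hat R\ge c/n$ with probability at least $3/5-o(1)$.

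Use the larger of the two bounds. If $a\le\kappa$, then $(N^2\sigma)^{-1}=O(1/n)$ and the second suffices. The claim for the target sample alone follows with $n$ in place of $N$. $\square$

### S.2 Proof of Theorem 2

We use the notation of Section 2.2. Write $L_0=L_1e^Q$ and $Q'(y)=\theta+\vartheta y$.

*Step 1: $|\theta|\le C$ and $|\vartheta|\le C\sigma$.* On the intervals $\pm[1/\sigma,2/\sigma]$, the density of $u$ is at least $c\sigma$ in both populations. Call $x$ good if $E_k(r^2\mid u=x)\le B_0^2/2$ for $k=0,1$. For a large constant $B_0$, Markov's inequality shows that the points that are not good occupy at most a quarter of each interval. For small $\sigma$, each interval therefore contains two good points $x$ and $x+3B_0$.

Put $I=[x-B_0,x+B_0]$ and $I'=I+3B_0$. Given $u=x$, the response lies in $I$ with probability at least $1/2$. The same is true of $I'$ given $u=x+3B_0$. By (4),

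$$
C^{-1}\le\int_{I'}L_k\Big/\int_IL_k\le C,\qquad k=0,1 .
$$

The mean value theorem gives $\int_IL_0=e^{Q(z)}\int_IL_1$ for some $z\in I$, and similarly for some $z'\in I'$. Hence $|Q(z')-Q(z)|\le C$. Since $Q$ is quadratic and $z'-z\ge B_0$, we get $|Q'((z+z')/2)|\le C$.

Thus $Q'$ is bounded at two points of opposite signs, each of magnitude comparable to $1/\sigma$. The claim follows.

*Step 2: A common baseline.* The conditional density of the target response is proportional to

$$
\exp\{-b(y-\tilde u)^2/2\}L_1(y),\qquad b=b_0-\vartheta,\quad \tilde u=(b_0u+\theta)/b . \tag{13}
$$

In the rest of this proof, expectations refer to the target population. By Step 1, $b\asymp1$ and $E(y-\tilde u)^4\le C$. Moreover, $\tilde u$ is normal with mean $O(1)$ and standard deviation $\omega_0/\sigma+O(1)$. Since $u$ is the best affine predictor of $y$,

$$
s_0^2\le E(y-\tilde u)^2,\qquad D_0\le E\{E(y\mid\tilde u)-\tilde u\}^2 . \tag{14}
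$$

Let $f$ be the density of $u$ in population 1. The gap $\omega_1-\omega_0\ge\varepsilon$ implies

$$
\tilde f\le Cf \tag{15}
$$

uniformly over normal densities $\tilde f$ with mean $O(1/\sigma)$ and standard deviation $\omega_0/\sigma+O(1)$.

*Step 3: The case $b\ge b_1$.* The law (13) is the conditional law in population 1 at $\tilde u$, reweighted by a nonincreasing function of $(y-\tilde u)^2$. This reweighting cannot increase the mean of $(y-\tilde u)^2$. Therefore

$$
s_0^2\le E\{v_1(\tilde u)+A_1(\tilde u)^2\}=\frac{1+EA_1'(\tilde u)}{b_1}+EA_1(\tilde u)^2 .
$$

By (15), $EA_1(\tilde u)^2\le CD_1$ and $E|A_1'(\tilde u)|<\infty$. Stein's identity then gives $|EA_1'(\tilde u)|\le C\sigma\sqrt{D_1}$. Since $1/b_1\le s_1^2$ by (5),

$$
\varepsilon\le s_0^2-s_1^2\le C(D_1+\sigma^2).
$$

As $D_0$ is bounded, the conclusion follows in this case.

*Step 4: The case $b<b_1$.* Put $\tau^2=1/b-1/b_1$ and $\gamma=\tau^{-2}+b_1$. Introduce a variable $V$ such that, given $\tilde u$, the pair $(V,y)$ has density proportional to

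$$
\exp\{-(V-\tilde u)^2/(2\tau^2)-b_1(y-V)^2/2\}\,L_1(y).
$$

Integrating out $V$ recovers (13). Given $(\tilde u,V)$, the variable $y-V$ has mean $A_1(V)$. Given $(\tilde u,y)$, it is normal with mean $(b/b_1)(y-\tilde u)$ and variance $1/\gamma\le1/b_1$. Hence

$$
E(y\mid\tilde u)-\tilde u=(b_1/b)\,E\{A_1(V)\mid\tilde u\},\qquad EA_1(V)^4\le C .
$$

With (14), this gives

$$
D_0\le C\,E\big[A_1(V)^2\,1\{|A_1(V)|\le1/\sigma\}\big]+C\sigma^2 . \tag{16}
$$

It remains to bound the density of $V$. Let $p(x\mid\tilde u)$ be its conditional density. Differentiation gives

$$
\ell:=\partial_x\log p=b_1A_1(x)-(x-\tilde u)/\tau^2,\qquad \partial_x^2\log p=b_1^2v_1(x)-\gamma\ge-\gamma .
$$

Consequently,

$$
1=\int p(x+z\mid\tilde u)\,dz\ \ge\ p(x\mid\tilde u)\int e^{\ell z-\gamma z^2/2}\,dz .
$$

Evaluating the integral and using $\gamma\tau^2=b_1/b$, we obtain

$$
p(x\mid\tilde u)\le\frac{b_1}b\,\varphi_{\gamma\tau^4}\big(x-\tau^2b_1A_1(x)-\tilde u\big).
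$$

Both $\gamma\tau^4$ and $\tau^2b_1$ are bounded. Average over $\tilde u$ and apply (15). The marginal density of $V$ is then at most $Cf(x)$ at every $x$ with $|A_1(x)|\le1/\sigma$. The expectation in (16) is therefore at most $C\int A_1^2f=CD_1$. $\square$

### S.3 Proof of Theorem 3

All stochastic orders are uniform over $\mathcal P$. In the two lemmas we suppress $k$, write $M=n_k$, and assume $M\ge cn$. By (3), the dimension $d=\lceil(M/\sigma^2)^{1/7}\rceil$ satisfies

$$
d^{-2}=O(n^{-1/2}),\qquad d^{-6}/\sigma^2\asymp d/M=O(M^{-1/14}). \tag{17}
$$

**Lemma S2.** *We have $\|\hat\rho-\rho\|_X=O_p(d^{-3})$, $\|\hat\rho-\rho\|=O_p(d^{-2})$ and $\hat s^2-s^2=O_p(n^{-1/2})$.*

*Proof.* Let $\bar\rho$ be the $L^2$ projection of $\rho$ on $\mathcal S_d$. Taylor's formula on each interval gives $\|\rho-\bar\rho\|\le Cd^{-2}$. The function $\int_t^1(\rho-\bar\rho)$ vanishes at every knot, so $\|\rho-\bar\rho\|_X\le Cd^{-3}$. Equivalence of norms on quadratic polynomials, rescaled to each interval, gives

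$$
\|h\|\le Cd\,\|h\|_X,\qquad h\in\mathcal S_d . \tag{18}
$$

Let $\rho_d$ be the $\|\cdot\|_X$ projection of $\rho$ on $\mathcal S_d$, and put $\tilde r=y-(\mu+\langle X,\rho_d\rangle)/\sigma$. Express the regressors as independent standard normal variables $\xi_1,\dots,\xi_{2d}$. Then $\tilde r$ is centered, is uncorrelated with each $\xi_j$, and has a bounded fourth moment. Also $E\tilde r^2=s^2+O(d^{-6}/\sigma^2)$.

The singular values of a $p\times q$ standard Gaussian matrix are $\sqrt p\,\{1+o_p(1)\}$, uniformly, when $q/p\to0$ (Davidson and Szarek, 2001). The vector of sample means of the $\xi_j$ has squared norm $O_p(d/M)$. Hence the normalized sample Gram matrix, including the intercept, differs from the identity by $o_p(1)$ in operator norm.

Since $E\tilde r^2\xi_j^2\le C$, the normal equations give

$$
\|\hat\rho-\rho_d\|_X^2=O_p(\sigma^2d/M)=O_p(d^{-6}).
$$

This proves the first claim. The second follows by applying (18) to $\hat\rho-\bar\rho$.

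For the third claim, define $\tilde r$ and the $\xi_j$ with $d'$ in place of $d$, and choose $\xi_1$ proportional to $\langle X,\rho_{d'}\rangle$. Then $\xi_2,\dots,\xi_{2d'}$ are independent of $(\xi_1,u,y)$. Projecting out their columns is an independent, uniformly random projection of rank $M'=M-2d'+1\ge M/2$.

Such a projection multiplies the squared length of a fixed vector by a beta variable with mean $M'/M$ and variance $O(1/M)$. By polarization, the projected columns for $(\tilde r,1,\xi_1)$ have Gram matrix

$$
M'\{\operatorname{diag}(E\tilde r^2,1,1)+O_p(M^{-1/2})\}.
$$

The residual sum of squares, divided by $\sigma^2$, is the Schur complement of the lower $2\times2$ block. Hence

$$
\hat s^2=s^2+O(M^{-6}/\sigma^2)+O_p(M^{-1/2}).
$$

Both errors are of order at most $n^{-1/2}$ because $a\le11/4$. $\square$

**Lemma S3.** *If $M^2\sigma\to\infty$, then $\hat b-b=O_p(\zeta)$, where $\zeta=n^{-1/2}+(M^2\sigma)^{-1/2}$.*

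*Proof.* Condition on the first half of the sample. For an observation in the second half,

$$
\langle X,\hat\rho\rangle=\varrho\langle X,\rho\rangle+\sigma eZ,
$$

where $Z$ is standard normal and independent of $(u,y)$. By Lemma S2 and (17), $\varrho-1=O_p(n^{-1/2})$ and $e^2=O_p(\sigma^{-2/7}M^{-6/7})$.

If $M\sigma\ge1$, then $\sigma^{-2/7}M^{-6/7}\le M^{-4/7}$. If $M\sigma\le1$, then

$$
\sigma^{-2/7}M^{-6/7}=(M\sigma)^{1/7}\sigma^{1/14}(M^2\sigma)^{-1/2}\le(M^2\sigma)^{-1/2}.
$$

Thus $e^2=O_p(\zeta)$. We may assume that $\varrho\in[3/4,5/4]$.

For two observations, put $u_{12}=u_1-u_2$, $y_{12}=y_1-y_2$ and

$$
h(t)=\sigma^{-1}E\phi_t(\varrho u_{12},y_{12}).
$$

By (4), the conditional density of $(y_1,y_2)$ is $\exp(bu_{12}y_{12}/2)$ times a function symmetric in $(y_1,y_2)$. Exchanging the two responses shows that $h(b/\varrho)=0$.

For small $\sigma$, we have $P(B\le u_{12}\le2B)\ge cB\sigma$. Since $u$ has density at most $C\sigma$ and $Er^4\le C$,

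$$
P\{B\le u_{12}\le2B,\ \max(|r_1|,|r_2|)>B/4\}\le C\sigma B^{-3}.
$$

These constants depend only on $K$. Fix $B$ so large that the second bound is at most half the first. With probability at least $c\sigma$, we then have $W(\varrho u_{12})=1$ and $B/2\le y_{12}\le5B/2$. Because $\partial_t\phi_t\le0$ everywhere, it follows that $h'(t)\le-c$ on $[1/(4K),4K]$.

The first argument of $\phi_t$ in $H(t)$ is $\varrho u_{12}+e(Z_1-Z_2)$. Expand to second order in $e(Z_1-Z_2)$. The linear term has mean zero by independence. The second derivative is bounded by $C1\{|x|\le4B\}$, and $u_{12}$ has density at most $C\sigma$ independently of $(Z_1,Z_2)$. Hence

$$
|EH(t)-h(t)|\le Ce^2 .
$$

The kernel of $H(t)$ has second moment at most $C/\sigma$, and its conditional mean given either observation is bounded. The variance formula for U-statistics gives

$$
\operatorname{Var}H(t)\le C\{M^{-1}+(M^2\sigma)^{-1}\}.
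$$

For a large constant $C'$, it follows that $H(b/\varrho-C'\zeta)>0>H(b/\varrho+C'\zeta)$ with probability as close to one as desired. Both points eventually lie in $[1/(4K),4K]$, since $\zeta\to0$. Monotonicity of $H$ and the bound on $\varrho-1$ complete the proof. $\square$

*Proof of Theorem 3.* (a) If $a\ge2$, then $\psi(n)\asymp1$ and the pair $(0,1)$ suffices. Otherwise Lemmas S2 and S3 give $\mathrm{RISE}(\hat\beta)=O_p\{\psi(n)\}$ uniformly over $\mathcal P$. The procedure is therefore honest for large $C_*$.

(b) If $a\ge2\kappa$, then $\psi(N)\asymp1$ and again $(0,1)$ suffices. Suppose $a<2\kappa$. Lemmas S2 and S3, together with (5), give

$$
\hat D_1=D_1+O_p\{\psi(N)^{1/2}\}. \tag{19}
$$

At models that violate (6), Lemma S2 shows that the procedure reports $(0,1)$ with probability tending to one, uniformly.

At models that satisfy (6), identity (5) gives $b_0s_0^2-1=b_0D_0$ and $s_0^2\ge1/(2K)$. Apply Lemma S2, then Theorem 2, and finally (19). Since $\sigma^2=O(n^{-1/2})$,

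$$
\frac{\|\hat\rho_0/(\sigma^2\hat s_0^2)-\beta_0\|}{\|\beta_0\|}\le CD_0+O_p(n^{-1/2})\le C|\hat D_1|+O_p\{\psi(N)^{1/2}\}.
$$

This proves honesty for large $C_*$.

If (6) holds with margin $3\varepsilon$, both checks in Section 2.5 pass with probability tending to one. Then (19) gives $\hat R=O_p\{D_1^2+\psi(N)\}$. Under $P^\circ$ we have $D_1=0$, $s_k=s_k^\circ$ and $\omega_k=\|\rho_k^\circ\|_X$, which gives the last claim. $\square$
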